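\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\tpub}{\theta_{\mathrm{pub}}}
\newcommand{\hpub}{\hat\theta_{\mathrm{pub}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\medskip\noindent{\em\bfseries #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{Optimal Sample Complexity for Public-Private Learning\\ under Distribution Shift}
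\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private learner often has a second, public dataset drawn from a shifted distribution. For Gaussian mean estimation and Gaussian linear regression, Setlur, Thaker and Ullman showed that, up to constant factors in the accuracy, one of the two datasets has to suffice by itself. We strengthen this dichotomy to a characterization. Given the amount of public data, the shift and the target error, we determine the number of private samples needed up to a universal constant, under pure privacy and under approximate privacy with polynomially small $\delta$. The formula stays tight as the target error approaches the exact minimax error of the public data. Matching the lower bound requires a new mean estimator even without public data: it removes the factor $\sqrt{\log(1/\delta)}$ that the Gaussian mechanism pays when there are fewer samples than dimensions.
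\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} bounds the influence that one person's record may have on a published statistic, and in high dimensions this bound is expensive. A common way to lower the cost is to give the algorithm a second, \emph{public} dataset that it may use freely. Public and private records seldom come from the same population, so it matters how many private samples a given amount of shifted public data can save.

Without shift, lower bounds show that the savings are limited~\cite{BCMNUW,LLHR,UMBGA}. Setlur, Thaker and Ullman~\cite{STU} carried this conclusion over to Gaussian mean estimation and linear regression in $\R^d$, with public and private parameters at distance at most $\tau$. Suppose there are $n$ private and $m$ public samples, and $\delta\le\eps^2/d$. Their main theorems say that an $(\eps,\delta)$-private learner can reach error $\alpha$ in only two situations. Either $\tau\lesssim\alpha$ and $m\gtrsim d/\alpha^2$, or there are $\Omega(d/\alpha^2+d/(\alpha\eps))$ samples. This last count refers to $n+m$ when the shift is small and to $n$ when it is large.

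\subsection{Contributions}

Two questions remain. The dichotomy says nothing when $\alpha$ is within a constant factor of the error of the public data, which is where both datasets should contribute. It also does not say how many private samples are \emph{sufficient}. We answer both questions.

Let $r^2$ be the worst-case mean squared error of the public empirical mean, or of public least squares:
\begin{equation}\label{eq:r}
r^2=\tau^2+\frac dm\quad\text{(mean estimation)},\qquad r^2=\tau^2+\frac d{m-d-1}\quad\text{(regression)}.
\end{equation}
For a target error $\alpha<r$, we measure the improvement asked of the private data by
\[
\gamma=1-\frac{\alpha^2}{r^2},\qquad \Delta=\frac1{\alpha^2}-\frac1{r^2},\qquad \ell=d\log\frac r\alpha .
\]

\runin{A Lower Bound with the Exact Threshold.} Call the reciprocal of the mean squared error the \emph{precision}. Our first result bounds how much precision the private data can add.

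\begin{theorem}[Informal; precisions at most add]\label{thm:i1}
In both problems, if $\delta\le\eps^2/d$, a private learner with mean squared error $\alpha^2$ satisfies
\[
\frac1{\alpha^2}\le\frac1{r^2}+O\Bigl(\min\Bigl\{\frac nd,\frac{n^2\eps^2}{d^2}\Bigr\}\Bigr).
\]
\end{theorem}

The coefficient of $1/r^2$ is exactly one for every $d\ge2$. This inequality implies the three main theorems of~\cite{STU}, with $n$ in place of $n+m$ (Remark~\ref{rem:stu}). It also shows that beating the public error by just one percent takes $\Omega(d/\alpha^2+d/(\alpha\eps))$ private samples.

\runin{Mean Estimation with Distribution Shift.} Theorem~\ref{thm:i1} misses one cost, that of locating the parameter inside the region the public data leaves open. With that cost included, the bound is tight.

\begin{theorem}[Informal; optimal sample complexity]\label{thm:i2}
For all $m\ge1$, $\tau\ge0$ and $0<\alpha<r$, and for $\delta$ zero or polynomially small, the number of private samples necessary and sufficient for mean squared error $\alpha^2$ is, up to universal constants,
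\begin{equation}\label{eq:N}
N=1+d\Delta+\frac{d\sqrt\Delta}{\eps}+\frac{\min\{\log(1/\delta),\ \ell+\sqrt\ell\}}{\eps}.
\end{equation}
\end{theorem}

For $\alpha\le r/2$ this reads $d/\alpha^2+d/(\alpha\eps)+\min\{\log(1/\delta),d\log(r/\alpha)\}/\eps$. The last term can exceed the bound of~\cite{STU} by an arbitrarily large factor.

The lower bounds of~\cite{STU} allow $\alpha$ as large as $\sqrt d$. For $\alpha\gg1$, the best algorithms we know of pay either $d/\eps$ or $d\sqrt{\log(1/\delta)}/(\alpha\eps)$ in place of $d/(\alpha\eps)$; see~\cite{DJYZZ}. Theorem~\ref{thm:i2} therefore needs a better algorithm for the private-only problem.

\begin{theorem}[Private-only mean estimation]\label{thm:i3}
For all $\alpha>0$, $0<\eps\le1$ and $0<\delta\le1/2$, there is an $(\eps,\delta)$-private algorithm that estimates the mean of $N(\theta,\Id)$, for any $\theta\in\R^d$, to Euclidean error $\alpha$ with probability at least $0.9$ from
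$O\bigl(d/\alpha^2+d/(\alpha\eps)+\log(1/\delta)/\eps\bigr)$ samples.
\end{theorem}

The new range is $\alpha\gg1$. There the factor $\sqrt{\log(1/\delta)}$ is known to be necessary for worst-case datasets~\cite{SU} and for coordinatewise subgaussian distributions~\cite{CWZ}.

\runin{Linear Regression with Distribution Shift.} The same answer holds for regression, in the range of parameters studied in~\cite{STU}.

\begin{theorem}[Informal; linear regression]\label{thm:i4}
For $m\ge100d$ and $\alpha=O(1)$, the private sample complexity of Gaussian linear regression with parameter shift is also given by~\eqref{eq:N}.
\end{theorem}

\runin{Proof Techniques.} The lower bounds use a weighted van Trees argument, under a prior whose shift has norm exactly $\tau$. The upper bounds use three mechanisms. One takes a short step from the public estimate in a privately sampled direction. One is a standard depth-based exponential mechanism. The third replaces the average inside the Gaussian mechanism's density by a trimmed mean. Section~\ref{sec:overview} explains the new steps.

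\subsection{Related Work}

The closest work is~\cite{STU}, from which we take the model and the plan of treating the shift as a random variable in a Bayesian argument.

\runin{Public-private statistical estimation.} Rates for mean estimation and convex optimization without shift appear in~\cite{LLHR,UMBGA}, and~\cite{LLHR} also studies weighted averages of public and private estimates. Bie, Kamath and Singhal~\cite{BKS} showed that a few public samples, even badly shifted ones, remove the need for a prior bound on the parameters. The last term of~\eqref{eq:N} measures that effect. Li, Tian, Feng and Yu~\cite{LTFY} give rates, up to logarithmic factors, for transfer from shifted sources under a federated privacy constraint.

\runin{Lower bounds in differential privacy.} We build on fingerprinting~\cite{BUV,KLSU}, its score-based form~\cite{CWZ} and its Bayesian form~\cite{Nar}. Cai, Chakraborty and Vuursteen~\cite{CCV} combined a privacy bound on Fisher information with the van Trees inequality, and matrix-weighted versions of that inequality are due to Gill and Levit~\cite{GL}. Terms of the form $\min\{\log(1/\delta),d\log(r/\alpha)\}/\eps$ come from packing arguments~\cite{HT,KV}. We extend them to shifted public data and to $\alpha$ close to $r$.

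\runin{Private estimators.} For $\alpha\le1$, the rate in Theorem~\ref{thm:i3} is known from work including~\cite{BKSW,AAK,BGSUZ}. Our depth-based mechanism follows~\cite{BGSUZ,LKO}, which combine the exponential mechanism~\cite{MT} with propose-test-release~\cite{DL}, and we claim no novelty for it. Liu, Kong and Oh~\cite{LKO} already score candidates by trimmed means of projections. They control sensitivity in every direction, which needs $n\gtrsim d$. With one sample, our direction mechanism is the hemisphere randomizer of~\cite{DJW}.

\section{Technical Overview}\label{sec:overview}

\runin{A Prior That Loses No Constant (Thm~\ref{thm:i1}).} We draw the public parameter from a wide Gaussian, draw the shift uniformly from the sphere of radius $\tau$, and condition on the public data. What remains unknown is a Gaussian vector plus a spherical one, with second moment tending to $r^2$. Each of the two satisfies an integration-by-parts identity. Adding the identities and applying Cauchy--Schwarz once gives $1/\alpha^2\le1/r^2+\mathcal I/(d-1)^2$ in mean estimation, where $\mathcal I$ bounds the trace of the Fisher information of the output. Privacy is used only to bound $\mathcal I$.

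\runin{Small Improvements on the Public Estimate (Thms~\ref{thm:i2} and~\ref{thm:i4}).} When $\gamma$ is small, it is enough to find a unit vector $U$ with correlation about $\sqrt\gamma$ with the error $w$ of the public estimate. Each private sample votes for a hemisphere, and we sample $U$ according to the votes. The signal can be weaker than the uniform sampling error, so the usual analysis of the exponential mechanism gives nothing. We instead compute the \emph{divergence} of the map $w\mapsto\E U$. It equals the fingerprinting statistic, and we bound it from below by leaving out one sample. Rotational symmetry converts this into a bound on the correlation.

\runin{Removing the Factor $\sqrt{\log(1/\delta)}$ (Thm~\ref{thm:i3}).} The Gaussian mechanism pays this factor because its privacy loss has Gaussian tails. After scaling, its log-density at $z$ is, up to an additive constant,
\[
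\min_w\Bigl\{\tfrac12\|w\|^2-\ip wz+\text{mean of the numbers }\ip{X_i}w\Bigr\}.
\]
We replace the mean by a trimmed mean. The influence of one sample is then controlled by the spread of \emph{all} the projections in the minimizing direction. With $k\le d$ samples there are directions of large spread, but the minimizer is one of them with probability only $e^{-k}$. So $\delta$ can be exponentially small in $k$ with no extra noise.

\section{Preliminaries}

Write $p\approx_{a,b}q$ if $p(A)\le e^aq(A)+b$ and $q(A)\le e^ap(A)+b$ for all events $A$. Two datasets are \emph{neighbors} if one is obtained from the other by replacing a single record.

\begin{definition}[Differential privacy~\cite{DMNS} with public data]
An algorithm $M(X,Y)$ with private input $X$ and public input $Y$ is \emph{$(\eps,\delta)$-DP} if $M(X,Y)\approx_{\eps,\delta}M(X',Y)$ for every $Y$ and all neighbors $X,X'$.
\end{definition}

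In mean estimation, $P_\theta=N(\theta,\Id)$. In regression, $P_\theta$ is the law of $(x,y)$, where $x\sim N(0,\Id)$ and $y\mid x\sim N(\ip x\theta,1)$. The data are independent samples $X\sim P_\theta^n$ and $Y\sim P_{\tpub}^m$. The \emph{risk} of $M$ is the supremum of $\E\|M-\theta\|^2$ over all $\theta,\tpub\in\R^d$ with $\|\theta-\tpub\|\le\tau$. Let $n^*(\alpha)$ be the least $n$ for which some $(\eps,\delta)$-DP algorithm has risk at most $\alpha^2$.

Throughout, $d\ge2$, $0<\eps\le1$ and $m\ge1$, with $m\ge100d$ in regression. Norms are Euclidean or operator norms, and $\log(1/0)=\infty$. The constants $C,c$ and those hidden in $\lesssim$ and $\asymp$ are universal. Our characterization assumes
\begin{equation}\label{eq:delta}
0\le\delta\le\min\{\eps^2/d,\ \eps^2\gamma^2,\ \alpha/r\}.
\end{equation}
The first condition is the one in~\cite{STU}. It implies the other two unless $\gamma<d^{-1/2}$ or $r/\alpha>d/\eps^2$.

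The \emph{score} of the $i$th private sample is $S_i=X_i-\theta$ in mean estimation and $S_i=(y_i-\ip{x_i}\theta)x_i$ in regression. It has mean zero and covariance $\Id$. Put $S=\sum_iS_i$. For a bounded vector-valued statistic $F$, the map $\theta\mapsto\E_\theta F$ has the bounded, continuous Jacobian $\E_\theta[FS^\top]$.

Given $z\in\R^d$ and $s\ge1$, we can \emph{rescale} a sample from $P_\theta$ into one from $P_{(\theta-z)/s}$. Replace $x$ by $(x-z)/s$, or $y$ by $(y-\ip xz)/s$, and add independent Gaussian noise of variance $1-s^{-2}$ to each replaced coordinate. This acts on each record separately, so it preserves privacy.

\begin{fact}[{\cite[Thm.~6.1]{Wai}, \cite[Sec.~10 and App.~A]{HMT}}]\label{f:mat}
Let $G$ be a $k\times d$ standard Gaussian matrix. Then $\Pr(\|G\|>\sqrt k+\sqrt d+t)\le e^{-t^2/2}$. If $k\ge100d$, then $J=G^\top G$ satisfies $\E\tr J^{-1}=d/(k-d-1)$ and $\E\|J^{-1}\|^2\le C/k^2$.
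\end{fact}

Let $\hpub$ be the public empirical mean or least-squares estimate. Let $J=m\Id$ in mean estimation, and let $J=\sum_jx_jx_j^\top$, summed over the public covariates, in regression. Given $J$, we have $\hpub\sim N(\tpub,J^{-1})$, so
\begin{equation}\label{eq:pub}
\E\|\hpub-\theta\|^2\le r^2,\qquad\E\|\hpub-\theta\|^4\le Cr^4.
\end{equation}
Finally, let $u$ be uniform on the unit sphere and let $u_0$ be a fixed unit vector. The even moments of $\ip u{u_0}$ are at most those of $N(0,1/d)$, so
\begin{equation}\label{eq:sphere}
\E e^{t\ip u{u_0}}\le e^{t^2/(2d)},\qquad\E e^{d\ip u{u_0}^2/4}\le\sqrt2 .
\end{equation}

\section{Optimal Public-Private Mean Estimation Under Distribution Shift}\label{sec:mean}

\begin{theorem}[Sample complexity of mean estimation]\label{thm:mean}
Let $0<\alpha<r$ and assume~\eqref{eq:delta}. In mean estimation, $n^*(\alpha)\asymp N$, with $N$ as in~\eqref{eq:N}.
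\end{theorem}

The theorem follows from two lower bounds, proved in Appendix~\ref{app:lb}, and three algorithms, analyzed in Appendix~\ref{app:ub}. All but the last of these five statements cover regression as well.

\begin{proposition}[Precision bound]\label{p:prec}
Let $n\ge0$ and $\delta\ge0$, and let $M$ be $(\eps,\delta)$-DP with risk at most $\alpha^2$. In mean estimation,
\[
\frac1{\alpha^2}\le\frac1{r^2}+\frac{\mathcal I}{(d-1)^2},\qquad\mathcal I=\min\bigl\{nd,\ n^2(e^\eps-1+2\sqrt{\delta d})^2\bigr\}.
\]
In regression, the same holds with $C\mathcal I$ in place of $\mathcal I$.
\end{proposition}

Taking $n=0$ shows that $r^2$ is the exact minimax risk of the public data. Thus $n^*(\alpha)=0$ if and only if $\alpha\ge r$.

\begin{proposition}[Cost of locating the parameter]\label{p:loc}
If $\alpha<r$ and $\delta\le\eps^2\gamma^2$, then $n^*(\alpha)\gtrsim\min\{\log(1/\delta),\ell+\sqrt\ell\}/\eps$.
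\end{proposition}

\begin{proposition}[Direction mechanism]\label{p:dir}
There is a universal $\gamma_0\in(0,1/4]$ with the following property. If $0<\gamma\le\gamma_0$, and $\alpha\le1$ in the case of regression, then for every $\delta\ge0$,
\[
n^*(\alpha)\lesssim1+d\Delta+(d\sqrt\Delta+\ell+\sqrt\ell)/\eps .
\]
\end{proposition}

\begin{proposition}[Depth mechanism]\label{p:depth}
If $\alpha<r$ and $0\le\delta\le\min\{1/2,\alpha/r\}$, then
\[
n^*(\alpha)\lesssim\frac d{\alpha^2}+\frac d{\alpha\eps}+\frac{d+\min\{\ell,\log(1/\delta)\}}\eps .
\]
\end{proposition}

\begin{proposition}[Trimmed Gaussian mechanism]\label{p:trim}
Let $0<\delta\le1/2$ and $C\log(1/\delta)\le k\le d$. There is an $(\eps,\delta)$-DP algorithm that takes $\lceil2k/\eps\rceil$ samples from $N(\theta,\Id)$ and returns $V\in\R^d\cup\{\bot\}$ such that, for every $\theta$,
\[
\Pr(V=\bot)\le e^{-d/2},\qquad\E[V\mid V\ne\bot]=\theta,\qquad\E\bigl[\|V-\theta\|^2\mid V\ne\bot\bigr]\lesssim d^2/k^2 .
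\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Under~\eqref{eq:delta} we have $e^\eps-1+2\sqrt{\delta d}\le4\eps$. Proposition~\ref{p:prec} then gives $n^*\gtrsim1+d\Delta+d\sqrt\Delta/\eps$, and Proposition~\ref{p:loc} gives the last term of $N$.

For the upper bound, put $L=\log(1/\delta)$. If $\gamma\le\gamma_0$, then $\ell+\sqrt\ell\lesssim d$, and we use Proposition~\ref{p:dir}. If $\gamma>\gamma_0$, then $\Delta\asymp\alpha^{-2}$ and $\ell\gtrsim d$, and we use Proposition~\ref{p:depth}. In both cases
\begin{equation}\label{eq:both}
n^*\lesssim1+d\Delta+\frac{d\sqrt\Delta+\min\{\ell+\sqrt\ell,\ d+L\}}\eps .
\end{equation}
This is $O(N)$ if $\ell+\sqrt\ell\le L$. Otherwise let $k=\lceil C(d\sqrt\Delta+L)\rceil$ for a large $C$, so that $k/\eps\lesssim N$. If $k>d$, then~\eqref{eq:both} is again $O(N)$.

If $k\le d$, Proposition~\ref{p:trim} gives an estimate $V$ with conditional mean squared error at most $1/(4\Delta)$. It fails with probability $q\le e^{-k/2}\le\delta^3\le\alpha^2/(2r^2)$. Put $x=r^2\Delta$, so that $1+x=r^2/\alpha^2$. Output $\hpub$ if $V=\bot$, and $(\hpub+4xV)/(1+4x)$ otherwise. Since $V$ is conditionally unbiased and independent of $\hpub$, the risk is at most
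\[
qr^2+(1-q)\frac{r^2}{1+4x}=r^2\,\frac{1+4qx}{1+4x}\le\frac{r^2}{1+x}=\alpha^2 ,
\]
where the inequality uses $q(1+x)\le1/2$.
\end{proof}

\begin{remark}[Recovering the dichotomy]\label{rem:stu}
Some statements in~\cite{STU} assume only that $\E\|M-\theta\|\le\alpha$ for all admissible parameters. Proposition~\ref{p:prec} covers this case in both problems, for $\delta\le\eps^2/d$. If $r\le C\alpha$, then $\tau\lesssim\alpha$ and $m\gtrsim d/\alpha^2$, which is their first alternative. Otherwise decrease $\tau$ and add unused public samples until $C\alpha\le r\le2C\alpha$. Project $M$ onto the ball of radius $Ar$ around $\hpub$. By~\eqref{eq:pub}, the resulting risk is at most $2Ar\alpha+O(r^2/A^2)$. This is below $r^2/2$ if first $A$ and then $C$ are chosen large. Proposition~\ref{p:prec} now gives $n\gtrsim d/\alpha^2+d/(\alpha\eps)$.
\end{remark}

\section{Optimal Public-Private Linear Regression}

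\begin{theorem}[Sample complexity of linear regression]\label{thm:reg}
Let $m\ge100d$ and $0<\alpha<r$, and assume~\eqref{eq:delta}. In regression, $n^*(\alpha)\gtrsim N$. If also $\alpha\le1$, then $n^*(\alpha)\asymp N$.
\end{theorem}

\begin{proof}
The lower bound follows from Propositions~\ref{p:prec} and~\ref{p:loc} as before. For $\alpha\le1$, the derivation of~\eqref{eq:both} applies unchanged, and $d\sqrt\Delta\ge d\sqrt\gamma$. If $\gamma\le\gamma_0$, then $\ell+\sqrt\ell\lesssim d\gamma+\sqrt{d\gamma}\lesssim d\sqrt\Delta$. If $\gamma>\gamma_0$, then $d\lesssim d\sqrt\Delta$. In either case~\eqref{eq:both} is $O(N)$.
\end{proof}

Any fixed upper bound on $\alpha$ can replace $1$, with constants depending on that bound. The case without shift is $\tau=0$.

\section{Discussion and Limitations}

In both problems the public data affects the private sample complexity, up to constants, through the single number $r$. It supplies precision $1/r^2$, and it confines the search to a region of radius about $r$. Formula~\eqref{eq:N} shows that these two effects account for all of its value.

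The threshold $\alpha=r$ is exact, but we do not identify the constant factors in $N$. Our algorithms use a known bound $\tau$ and identity covariances, and we do not claim that they run in polynomial time. Proposition~\ref{p:prec} holds for every $\delta$, while the full characterization needs~\eqref{eq:delta}. We also leave open the sample complexity of regression when $\alpha$ is much larger than the label noise.

\appendix

\section{Proofs of the Lower Bounds}\label{app:lb}

Both lower bounds use the following lemma. Write $\|W\|_{L^2}=(\E\|W\|^2)^{1/2}$.

\begin{lemma}\label{l:cond}
Let $W=W(\omega)$ be a centered random vector with covariance at most $\kappa\Id$. Let $M$ have conditional law $p_\omega$ given $\omega$, where $p_\omega\approx_{a,b}p_{\omega'}$ for all $\omega,\omega'$. Then
\[
\|\E[W\mid M]\|_{L^2}\le(e^a-1)\sqrt\kappa+2\sqrt b\,\|W\|_{L^2}.
\]
If $\E e^{\ip zW}\le e^{\kappa\|z\|^2/2}$ for all $z$, then $e^a-1$ may be replaced by $3\min\{a,\sqrt a\}$.
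\end{lemma}

\begin{proof}
Let $p$ be the marginal law of $M$. Averaging gives $p_\omega\approx_{a,b}p$. Take the density of the part of $p_\omega$ that is absolutely continuous with respect to $p$, clip it to $[e^{-a},e^a]$, and call the result $L_\omega$. Then
\[
p_\omega=L_\omega p+q^+_\omega-q^-_\omega,\qquad0\le q^+_\omega\le p_\omega,\quad0\le q^-_\omega\le p,
\]
and each $q^\pm_\omega$ has mass at most $b$.

Let $h(M)=\E[W\mid M]$, so that $\|h\|_{L^2}^2=\E_\omega\int\ip hW\,dp_\omega$. By Cauchy--Schwarz, each of $q^\pm_\omega$ contributes at most $\|h\|_{L^2}\sqrt b\,\|W\|_{L^2}$ to this integral. For the remaining part, fix an output $z$ with $h(z)\ne0$ and put $Z=\ip{h(z)}W/(\|h(z)\|\sqrt\kappa)$. Since $Z$ is centered with variance at most one,
\[
\E_\omega[L_\omega(z)Z]=\E_\omega[(L_\omega(z)-1)Z]\le e^a-1 .
\]
Hence $L_\omega p$ contributes at most $(e^a-1)\sqrt\kappa\,\|h\|_{L^2}$, and the first claim follows.

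For the second claim, $e^a-1\le2a$ when $a\le1$. When $a\ge1$, note that $\E_\omega L_\omega(z)\le1+e^{-a}$ for $p$-almost every $z$, and that $\Pr(Z>t)\le e^{-t^2/2}$. With $t=\sqrt{2a}$,
\[
\E_\omega[L_\omega(z)Z]\le(1+e^{-1})t+e^a\,\E(Z-t)_+\le(1+e^{-1})t+1/t\le3\sqrt a.\qedhere
\]
\end{proof}

\noindent\textbf{The prior.} Draw $\tpub\sim N(0,\sigma^2\Id)$. Independently draw $v$ uniformly from the sphere of radius $\tau$, and set $\theta=\tpub+v$. Every such pair satisfies the shift constraint. Given $Y$, the public parameter has law $N(\bar\theta,\Gamma)$, where $\bar\theta$ is a function of $Y$ and $\Gamma=(\sigma^{-2}\Id+J)^{-1}$. Thus, given $Y$,
\[
w:=\theta-\bar\theta=\xi+v,\qquad\xi\sim N(0,\Gamma)\text{ independent of }v .
\]
Put $r_\sigma^2=\E\|w\|^2=\tau^2+\E\tr\Gamma$, which increases to $r^2$ as $\sigma\to\infty$. Put $\kappa=\|J^{-1}\|+\tau^2/(d-1)$. Then
\begin{equation}\label{eq:kappa}
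\kappa\le\frac{r^2}{d-1}\quad\text{in mean estimation},\qquad\E\kappa^2\le\frac{Cr^4}{(d-1)^2}\quad\text{in regression},
\end{equation}
the second bound by Fact~\ref{f:mat}.

\begin{proof}[Proof of Proposition~\ref{p:prec}]
Let $f:\R^d\to\R^d$ be bounded with bounded continuous Jacobian $\nabla f$. Given $Y$, Gaussian integration by parts and the divergence theorem on the sphere give
\[
\E\ip\xi{f(\xi)}=\E\tr\bigl(\Gamma\,\nabla f(\xi)\bigr),\qquad
\E\ip v{f(v)}=\E\tr\Bigl(\frac{\tau^2\Id-vv^\top}{d-1}\,\nabla f(v)\Bigr).
\]
Let $\Lambda=\Gamma+(\tau^2\Id-vv^\top)/(d-1)$, so that $\|\Lambda\|\le\kappa$. For a bounded function $F$ of $(M,Y)$, apply the two identities to $f(w)=\E[F\mid Y,w]$, whose Jacobian is $\E[FS^\top\mid Y,w]$. Adding them gives
\[
\E\ip Fw=\E\ip F{\Lambda S}.
\]
Both $w$ and $\Lambda S$ are square integrable, so by truncation this extends to $F=M-\bar\theta$.

Let $\mathcal F$ be the $\sigma$-field generated by $(Y,\xi,v)$, and let $h=\E[S\mid M,\mathcal F]$. Then $\E\ip Fw=\E\ip F{\Lambda h}$. Also $\E[h\mid\mathcal F]=0$, so $\E\ip w{\Lambda h}=0$. Since $M-\theta=F-w$, we obtain
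\[
\E\ip{M-\theta}{\Lambda h-w}=r_\sigma^2,\qquad\E\|\Lambda h-w\|^2=r_\sigma^2+\E\|\Lambda h\|^2 .
\]

We claim that $\E[\|h\|^2\mid\mathcal F]\le\mathcal I$. Jensen's inequality gives the bound $nd$. For the other bound, condition on $\mathcal F$ and apply Lemma~\ref{l:cond} with $\omega=X_i$, $W=S_i$ and $(a,b)=(\eps,\delta)$. It bounds the $L^2$ norm of $\E[S_i\mid M,\mathcal F]$ by $e^\eps-1+2\sqrt{\delta d}$. Summing over $i$ proves the claim.

Cauchy--Schwarz now gives $r_\sigma^4\le\alpha^2(r_\sigma^2+\mathcal I\,\E\kappa^2)$. Let $\sigma\to\infty$, divide by $\alpha^2r^4$, and use~\eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:loc}]
Let $M$ have risk at most $\alpha^2$. By group privacy, for fixed $Y$ its laws on any two private datasets satisfy $\approx_{a,b}$, with
\[
a=n\eps,\qquad b=\delta\,\frac{e^a-1}{e^\eps-1}\le\gamma\sqrt\delta\,(e^a-1).
\]
If $b>\gamma/16$, then $a\ge\log(1+\delta^{-1/2}/16)\ge\frac1{32}\log(1/\delta)$ by concavity, and we are done. So assume $b\le\gamma/16$.

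\emph{Case $r\le144\alpha$.} By~\eqref{eq:sphere}, given $Y$ the vector $w$ satisfies the subgaussian hypothesis of Lemma~\ref{l:cond} with parameter $\kappa$. Apply the lemma with $\omega=W=w$, and take the $L^2$ norm over $Y$:
\[
\|\E[w\mid M,Y]\|_{L^2}\le C\min\{a,\sqrt a\}\,r/\sqrt d+\sqrt\gamma\,r/2 .
\]
The conditional mean minimizes squared error, so the square of the left side is at least $r_\sigma^2-\alpha^2$. This tends to $\gamma r^2$. Hence $\min\{a,\sqrt a\}\gtrsim\sqrt{d\gamma}$. In this case $\ell=-\frac d2\log(1-\gamma)\lesssim d\gamma$, so $a\gtrsim\ell+\sqrt\ell$.

\emph{Case $r>144\alpha$.} Here we draw $v$ uniformly from the \emph{ball} of radius $\tau$. Let $M_0$ be the output of $M$ on $Y$ and a fixed private dataset. Given $Y$, it is independent of $(\xi,v)$. Put $q=\Pr(\|M_0-\theta\|\le2\alpha)$. By Markov's inequality and group privacy, $3/4\le e^aq+b$, so $e^aq\ge1/2$.

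If $\tau>0$, the randomness of $v$ gives $q\le(2\alpha/\tau)^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the randomness of $\xi$ gives
\[
q\le(4e\alpha^2/d)^{d/2}\,\E\det(\sigma^{-2}\Id+J)^{1/2}\le\bigl(4e\alpha^2(m+\sigma^{-2})/d\bigr)^{d/2}.
\]
The last step uses Hadamard's and Jensen's inequalities, since the diagonal entries of $J$ are independent with mean $m$. As $\max\{\tau^2,d/m\}\ge r^2/3$, we get $q\le(6\alpha/r)^d$ for large $\sigma$. Therefore $a\ge d\log(r/(12\alpha))\ge\ell/2$. This suffices because $\ell\ge1$.
\end{proof}

\section{Useful Lemmas for the Algorithms}

The tools in this section are standard.

\begin{lemma}\label{l:ratio}
Let $p,p'$ have densities proportional to $f,f'$. Suppose $e^{-a}\le f/f'\le e^a$ on a set $E$, and $p(E^c),p'(E^c)\le b<1$. Then $p\approx_{2a,2b}p'$.
\end{lemma}

\begin{proof}
For every event $A$ we have $p(A\mid E)\le e^{2a}p'(A\mid E)$. Hence $p(A)\le p(A\mid E)+b\le p(A\mid E)p'(E)+2b\le e^{2a}p'(A)+2b$. The other direction is symmetric.
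\end{proof}

\begin{lemma}[Propose-test-release~\cite{DL}]\label{l:ptr}
Let $0<\delta\le1/2$ and $K\ge(4/\eps)\log(2/\delta)$. Let $\psi(X)\ge0$ change by at most $1$ between neighbors. Suppose that laws $p_X$ are defined whenever $\psi(X)\le K+1$, and that $p_X\approx_{\eps/2,\delta/2}p_{X'}$ for all neighbors with $\psi(X)\le K$. Then there is an $(\eps,\delta)$-DP algorithm that returns either $\bot$ or a sample from $p_X$. Its probability of returning $\bot$ depends only on $\psi(X)$, equals $0$ if $\psi(X)=0$, and equals $1$ if $\psi(X)>K$.
\end{lemma}

\begin{proof}
Draw $t\in[0,K]$ with density proportional to $e^{-\eps|t-K/2|/2}$, and return an independent sample from $p_X$ if $\psi(X)\le t$. Each end interval of length one has mass $(e^{\eps/2}-1)/(2(e^{\eps K/4}-1))\le\delta/2$, so the test is $(\eps/2,\delta/2)$-DP. If two neighbors both have $\psi>K$, both return $\bot$. Otherwise basic composition applies to the test and the sample.
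\end{proof}

\noindent\textbf{Sign tests.} For a unit vector $u$ and $z\in\R^d$, define
\[
\chi_{u,z}(x)=\sgn\ip{x-z}u\qquad\text{or}\qquad\chi_{u,z}(x,y)=\sgn(y-\ip xz)\,\sgn\ip xu
\]
in mean estimation and regression respectively, with $\sgn0=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $w=\theta-z$, the expectation of $\chi_{u,z}$ under $P_\theta$ is $2\Phi(\ip wu)-1$ or $\frac2\pi\arcsin\bigl(\ip wu/\sqrt{1+\|w\|^2}\bigr)$. It is odd in $u$, and its maximum over $u$ is $g(\|w\|)$, where $g(t)=2\Phi(t)-1$ or $g(t)=\frac2\pi\arctan t$. In both cases
\begin{equation}\label{eq:g}
\tfrac12\min\{t,1\}\le g(t)\le t .
\end{equation}
Each test is a fixed Boolean function of at most two halfspaces, so the tests have VC dimension $O(d)$. Let $\zeta=\sup_{u,z}|\frac1n\sum_i\chi_{u,z}(X_i)-\E\chi_{u,z}|$. The VC bound~\cite[Sec.~8.3]{Ver} and the bounded differences inequality give
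\begin{equation}\label{eq:vc}
\Pr\bigl(\zeta>C\sqrt{d/n}+t\bigr)\le e^{-nt^2/2},\qquad\E\zeta^2\lesssim d/n .
\end{equation}

\section{Proofs of the Upper Bounds}\label{app:ub}

\subsection{The Direction Mechanism}

Fix $0<\lambda\le1/2$ and write $\chi_u=\chi_{u,0}$. The mechanism draws $U$ from the unit sphere with density proportional to
\[
\prod_{i=1}^n\bigl(1+\lambda\chi_u(X_i)\bigr).
\]
Since $\log\frac{1+\lambda}{1-\lambda}\le4\lambda$, it is $(8\lambda,0)$-DP. Let $f(w)=\E U$ when $X\sim P_w^n$, and let $\rho=n\lambda$. Put $R_0(\rho)=\sqrt{d/(1+\rho)}$ in mean estimation and $R_0(\rho)=1$ in regression.

\begin{lemma}\label{l:dir}
For all $w$, we have $\ip{f(w)}w\ge-3\rho\|w\|^2/d$. Moreover, there is a universal $c_0\in(0,1/8]$ such that $\ip{f(w)}w\ge c_0\rho\|w\|^2/d$ whenever
\[
\lambda\le c_0,\qquad n\lambda^2\le c_0d,\qquad\rho\|w\|\le c_0d,\qquad\|w\|\le R_0(\rho).
\]
\end{lemma}

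\begin{proof}
The map $f$ commutes with orthogonal transformations, so $\ip{f(w)}w$ depends only on $\|w\|$. By the divergence theorem, it equals $\|w\|^2/d$ times the average of $\dv f$ over the ball of radius $\|w\|$. If the hypotheses hold at $w$, they hold throughout this ball. So it suffices to prove that $\dv f\ge-3\rho$ everywhere, and that $\dv f\ge c_0\rho$ under the hypotheses.

We have $\dv f(w)=n\E\ip U{S_1}$. Let $Q$ be the output law computed from $X_2,\dots,X_n$ alone, which is independent of $X_1$. Put $\bar u=\int u\,dQ$ and $\bar\chi=\int\chi_u(X_1)\,dQ$. Given all the data, $U$ has density $(1+\lambda\chi_u(X_1))/(1+\lambda\bar\chi)$ with respect to $Q$. This differs from $1+\lambda(\chi_u(X_1)-\bar\chi)$ by at most $4\lambda^2$. Since $S_1$ is centered with identity covariance,
\begin{equation}\label{eq:div}
\frac{\dv f(w)}\rho\ge\E\int A(u)\,dQ-\E\|\bar u\|-4\lambda,\qquad A(u):=\E[\ip u{S_1}\chi_u(X_1)].
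\end{equation}
For a standard normal $Z$ we have $\E[Z\sgn(Z+t)]=2\varphi(t)$. Thus $A(u)=2\varphi(\ip wu)$ in mean estimation, and $A(u)=2\E[|\ip xu|\varphi(\ip xw)]$ in regression. In particular $A\ge0$, so $\dv f\ge-3\rho$.

Now assume the hypotheses. The log-density of $Q$ with respect to the uniform law has oscillation at most
\[
B=4\lambda\sup_u\Bigl|\sum_{i\ge2}\chi_u(X_i)\Bigr|\le4\rho ,
\]
so the density is at most $e^B$. By Jensen's inequality and~\eqref{eq:sphere},
\[
\|\bar u\|^2\le2B/d,\qquad\int\ip wu^2\,dQ\le(4B+2)\|w\|^2/d .
\]
By~\eqref{eq:g} and~\eqref{eq:vc}, $\E B\le4\rho\|w\|+C\lambda\sqrt{nd}\lesssim\sqrt{c_0}\,d$. Hence $\E\|\bar u\|\lesssim c_0^{1/4}$.

In mean estimation, $\int\ip wu^2\,dQ\le16$, so $\int A\,dQ\ge2\varphi(4)$ by convexity of $t\mapsto e^{-t/2}$. In regression $\|w\|\le1$, so the event $\{|\ip xu|\ge1/2,\ |\ip xw|\le2\}$ has probability at least $1/2$. Hence $A\ge\varphi(2)/2\ge2\varphi(4)$. For small enough $c_0$, the right side of~\eqref{eq:div} is therefore at least $c_0$.
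\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dir}]
Let $w=\theta-\hpub$. By~\eqref{eq:pub}, there is a universal $C_1\ge1$ with
\[
(3+c_0)\,\E\bigl[\|w\|^2;\ \|w\|>C_1r\bigr]\le c_0r^2/2 .
\]
Define $s(\rho)=\max\{1,C_1r/R_0(\rho)\}$. The continuous function $\rho/s(\rho)$ takes every positive value, so we can choose $\rho$ and $s=s(\rho)$ with
\[
\frac{c_0\rho}{sd}=\frac{2\sqrt\gamma}r .
\]
Set $n=\lceil\max\{\rho/(c_0\eps),\rho^2/(c_0d)\}\rceil$ and $\lambda=\rho/n$. Rescale the private samples to $P_{w/s}$, draw $U$, and output $\hpub+\sqrt\gamma\,rU$. This is $(\eps,0)$-DP because $8\lambda\le\eps$.

We have $\lambda\le c_0$ and $n\lambda^2\le c_0d$. If $\|w\|\le C_1r$, then $\|w/s\|\le R_0(\rho)$, and $\rho\|w/s\|\le2C_1d\sqrt\gamma/c_0\le c_0d$ provided $\gamma_0$ is small enough. Apply the second bound of Lemma~\ref{l:dir} on this event and the first bound on its complement. This gives
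\[
\E\ip Uw\ge\frac{2\sqrt\gamma}r\bigl(\E\|w\|^2-r^2/2\bigr).
\]
Since $\gamma\le1/4$, the mean squared error is
\[
\E\|w-\sqrt\gamma\,rU\|^2\le(1-4\gamma)\E\|w\|^2+3\gamma r^2\le(1-\gamma)r^2=\alpha^2 .
\]

It remains to bound $n\lesssim1+\rho/\eps+\rho^2/d$. In regression $r\le2\alpha\le2$, so $s\le2C_1$. There, and in mean estimation with $s=1$, we have $\rho\lesssim d\sqrt\gamma/r\le d\sqrt\Delta$. In the remaining case $\rho/\sqrt{1+\rho}\asymp\sqrt{d\gamma}$, so $\rho\lesssim d\gamma+\sqrt{d\gamma}\lesssim\min\{d,\ell+\sqrt\ell\}$, and hence $\rho^2/d\lesssim\rho$. Both cases give the stated bound.
\end{proof}

\subsection{The Depth Mechanism}

\begin{proof}[Proof of Proposition~\ref{p:depth}]
We use the public data only through~\eqref{eq:pub}. If $\alpha>1$, rescaling by $s=\alpha$ reduces the problem to $\alpha=1$ with the same ratio $r/\alpha$. So assume $\alpha\le1$, and let $n$ be a large constant times the claimed bound.

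Let $\mathcal B$ be the ball of radius $R=2+Cr^2/\alpha$ around $\hpub$. Note that $\log R\lesssim1+\log(r/\alpha)$. The output will always lie in $\mathcal B$. By~\eqref{eq:pub}, the event $\|\theta-\hpub\|>R-1$ then contributes at most $\alpha^2/4$ to the risk. We work on its complement, where the error never exceeds $2R$.

Let $D_X(z)=\max_u\frac1n\sum_i\chi_{u,z}(X_i)$. It changes by at most $2/n$ between neighbors. Let $\rho=n\eps/8\ge20d$, and draw $Z$ with density proportional to $e^{-\rho D_X(z)}$ on a set $\Omega$ chosen below. Suppose that for some $\vartheta\in\R^d$ and $\eta\le1/50$,
\begin{equation}\label{eq:reg}
\sup_z\bigl|D_X(z)-g(\|z-\vartheta\|)\bigr|\le\eta .
\end{equation}
On the event $\zeta\le1/100$, this holds with $\vartheta=\theta$ and $\eta=\zeta$. By~\eqref{eq:g}, $D_X\le0.12$ on the ball of radius $1/10$ around $\vartheta$, and $D_X(z)\le1/4$ forces $\|z-\vartheta\|\le1$.

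Suppose that $\Omega$ contains this small ball and lies in some ball of radius $R_\Omega$. Comparing volumes gives
\begin{equation}\label{eq:far}
\Pr\bigl(D_X(Z)>1/5\bigr)\le(10R_\Omega)^de^{-\rho/13}.
\end{equation}
Under the density proportional to $e^{-\rho\|x\|}$ on $\R^d$, the mean norm is $d/\rho\le1/20$. By Markov's inequality, the normalizing constant of $Z$ is therefore at least $\frac12e^{-\rho\eta}\int e^{-\rho\|x\|}dx$. The lower bound in~\eqref{eq:g} now gives
$\E[e^{\rho\|Z-\vartheta\|/4};\ \|Z-\vartheta\|\le1]\le2\cdot4^de^{2\rho\eta}$. Integrating the resulting tail bound,
\begin{equation}\label{eq:near}
\E\bigl[\|Z-\vartheta\|^2;\ \|Z-\vartheta\|\le1\bigr]\lesssim\eta^2+d^2/\rho^2 .
\end{equation}

\emph{If $\ell\le\log(1/\delta)$,} take $\Omega=\mathcal B$ and output $Z$. This exponential mechanism is $(\eps,0)$-DP. By~\eqref{eq:vc}, \eqref{eq:far} and~\eqref{eq:near}, its risk is at most
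\[
\frac{\alpha^2}4+C\Bigl(\frac dn+\frac{d^2}{\rho^2}\Bigr)+4R^2e^{-cn}+4R^2(10R)^de^{-\rho/13}.
\]
This is at most $\alpha^2$, because $d\log(10R)+\log(R/\alpha)\lesssim\ell+d/\alpha$.

\emph{Otherwise,} take $\Omega=\Omega_X=\{z:D_X(z)\le1/4\}$. Let $\eta^*(X)$ be the infimum over $\vartheta$ of the left side of~\eqref{eq:reg}. Put $\psi(X)=\frac n2(\eta^*(X)-1/100)_+$ and $K=n/400$. Then $\psi$ changes by at most $1$ between neighbors. If $\psi(X)\le K+1$, then~\eqref{eq:reg} holds for some $\vartheta$, and~\eqref{eq:far} holds with $R_\Omega=1$.

For neighbors $X,X'$ with $\psi(X)\le K$, let $E=\Omega_X\cap\Omega_{X'}$. On $\Omega_X\setminus E$ we have $D_X>1/4-2/n>1/5$, and likewise for $X'$. So both laws give $E^c$ mass at most $10^de^{-\rho/13}\le\delta/4$. On $E$, the unnormalized densities agree within a factor $e^{\eps/4}$. Lemmas~\ref{l:ratio} and~\ref{l:ptr} give an $(\eps,\delta)$-DP algorithm that returns $Z$ or $\bot$.

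Output the projection of $Z$ onto $\mathcal B$, or $\hpub$ in case of $\bot$. When $\zeta\le1/100$, the algorithm returns $Z$, and $\|Z-\theta\|\le1$. The risk is thus at most $\alpha^2/4+C(d/n+d^2/\rho^2)+4R^2e^{-cn}$. This is at most $\alpha^2$, since $\log(r/\alpha)\le\log(1/\delta)$.
\end{proof}

\subsection{The Trimmed Gaussian Mechanism}

\begin{proof}[Proof of Proposition~\ref{p:trim}]
Round $k$ down to a multiple of $32$. Running a $(1,\delta)$-DP algorithm on a uniformly random $k$-subset of $n$ records is $\bigl(\log(1+(e-1)k/n),\,k\delta/n\bigr)$-DP~\cite{BBG}. Since $n\ge2k/\eps$, it suffices to give a $(1,\delta)$-DP algorithm on $k$ samples.

\medskip\noindent\textbf{The distribution.} Put $\eta=1/200$, $\lambda=\eta k/(12\sqrt d)$ and $\beta=\eta\sqrt k$. Let $T_X(w)$ be the average of the middle $k/2$ order statistics of $\lambda\ip{X_1}w,\dots,\lambda\ip{X_k}w$. Define
\[
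H_X(z)=\min_{w\in\R^d}\bigl\{\tfrac12\|w-z\|^2+T_X(w)\bigr\},\qquad p_X(z)\propto\exp\bigl(H_X(z)-\tfrac12\|z\|^2\bigr).
\]
Since $T_X$ is Lipschitz, the minimum is attained and $p_X$ is well defined. The algorithm will return either $\bot$ or $V=Z/\lambda$ with $Z\sim p_X$. The exponent equals $\min_w\{\frac12\|w\|^2-\ip wz+T_X(w)\}$. Hence translating all the samples translates the law of $Z/\lambda$ by the same vector, and negating them negates it.

\medskip\noindent\textbf{The test.} Call $G\subseteq[k]$ \emph{regular} if
\[
\sum_{i\in G}(X_i-\nu)(X_i-\nu)^\top\preceq9d\,\Id
\]
for some $\nu$. If some $\nu$ works, so does the mean of the samples in $G$. Let $\psi(X)$ be $k$ minus the size of a largest regular set. Subsets of regular sets are regular, so $\psi$ changes by at most $1$ between neighbors. We will apply Lemma~\ref{l:ptr} with $K=k/32$.

\medskip\noindent\textbf{Sensitivity of the trimmed mean.} Let $X,X'$ be neighbors with $\psi(X)\le K$. They agree on a regular set $G$ with $|G|\ge15k/16$. Translate both datasets so that the mean over $G$ is zero. Let $\Pi$ be the orthogonal projection onto the span of $\{X_i:i\in G\}$, which has rank at most $k$. For every $w$,
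\[
\sum_{i\in G}\lambda^2\ip{X_i}w^2\le9d\lambda^2\|\Pi w\|^2=\frac k{16}\,\beta^2\|\Pi w\|^2 .
\]
So, for either dataset, at most $k/8$ of the $k$ numbers $\lambda\ip{X_i}w$ lie outside $[-\beta\|\Pi w\|,\beta\|\Pi w\|]$. Clipping them to this interval leaves the middle order statistics unchanged. The two clipped lists differ in at most one entry, and sorting does not increase $\ell_1$ distance. Therefore
\begin{equation}\label{eq:T}
|T_X(w)|,\ |T_{X'}(w)|\le\beta\|\Pi w\|,\qquad|T_X(w)-T_{X'}(w)|\le\frac{4\beta}k\|\Pi w\| .
\end{equation}

\medskip\noindent\textbf{Sensitivity of the density.} Fix $z$ and put $q=\|\Pi z\|$. Let $w$ be a minimizer for either dataset, and put $t=\|w-z\|$. Comparing with the choice $w=z$ and using~\eqref{eq:T}, the corresponding value $H(z)$ satisfies
\begin{equation}\label{eq:H}
-\beta q-\beta^2/2\le t^2/2-\beta(q+t)\le H(z)\le\beta q .
\end{equation}
It follows that $t\le\beta+\sqrt{\beta^2+4\beta q}\le2\beta+2q$, so $\|\Pi w\|\le3q+2\beta$. Evaluating each objective at the minimizer of the other gives
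\begin{equation}\label{eq:HH}
|H_X(z)-H_{X'}(z)|\le\frac{4\beta(3q+2\beta)}k\le48\eta+8\eta^2\le\frac14\qquad\text{whenever }q\le4\sqrt k .
\end{equation}

\medskip\noindent\textbf{Tails.} Let $W\sim N(0,\Id)$. By~\eqref{eq:H} and Jensen's inequality, $\E e^{H(W)}\ge e^{-\beta\sqrt k-\beta^2/2}\ge e^{-2\eta k}$. Also $H(z)\le\|\Pi z\|^2/8+2\beta^2$. So for $Z$ drawn from $p_X$ or $p_{X'}$, and for $\Pi'\in\{\Pi,\Id\}$,
\[
\E e^{\|\Pi'Z\|^2/8}\le e^{3\eta k}\,\E e^{\|\Pi'W\|^2/4}=e^{3\eta k}\,2^{\operatorname{rank}(\Pi')/2}.
\]
The right side is at most $e^{k/2}$ for $\Pi'=\Pi$. It is at most $e^{d/2}$ for $\Pi'=\Id$, because $k\le d$. Markov's and Jensen's inequalities give
\begin{equation}\label{eq:tail}
\Pr\bigl(\|\Pi Z\|>4\sqrt k\bigr)\le e^{-k},\qquad\E\|Z\|^2\le4d .
\end{equation}
By~\eqref{eq:HH}, \eqref{eq:tail} and Lemma~\ref{l:ratio}, $p_X\approx_{1/2,\,2e^{-k}}p_{X'}$. Since $k\ge C\log(1/\delta)$, Lemma~\ref{l:ptr} gives a $(1,\delta)$-DP algorithm.

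\medskip\noindent\textbf{Accuracy.} Let $A$ be the matrix with rows $X_i-\theta$. By Fact~\ref{f:mat}, $\|A\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. In that case $\psi(X)=0$, so $V\ne\bot$.

Whenever $V\ne\bot$, there is a regular set of size at least $15k/16$. Let $\nu$ be its mean. Then $\|\nu-\theta\|^2\le2\|A\|^2/k$, and~\eqref{eq:tail} gives $\E[\|V-\nu\|^2\mid X,\,V\ne\bot]\le4d/\lambda^2$. Hence
\[
\E\bigl[\|V-\theta\|^2\mid V\ne\bot\bigr]\lesssim\frac dk+\frac d{\lambda^2}\lesssim\frac{d^2}{k^2}.
\]
Finally, reflection about $\theta$ preserves the law of the sample and the value of $\psi$, and it reflects the law of $Z/\lambda$. So, given $V\ne\bot$, the output is symmetric about $\theta$ and therefore unbiased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:i3}]
Let $k=\lceil C(d/\alpha+\log(1/\delta))\rceil$ for a large $C$. If $k\le d$, apply Proposition~\ref{p:trim} and Markov's inequality. Otherwise $d/\eps$ is within the claimed bound, so we may rescale to $\alpha\le1$. Use the second mechanism in the proof of Proposition~\ref{p:depth} without the final projection, so that no public data is needed. By~\eqref{eq:vc} and~\eqref{eq:near}, the claimed number of samples ensures $\Pr(\zeta>1/100)\le1/20$ and $\E[\|Z-\theta\|^2;\ \zeta\le1/100]\le\alpha^2/20$. Markov's inequality completes the proof.
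\end{proof}

\end{document}
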